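# A ratchet in annealed underdamped Langevin dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case accuracy of annealed underdamped Langevin sampling along the convolution path $\pi_\tau=\nu*\mathcal N(0,\tau I)$ without convexity. The task is to lower $\tau$ from $2$ to $1$, with exact scores and an exact start. Suppose the friction lies in a fixed compact subset of $(0,\infty)$ and the step sizes are below a fixed constant. Then $N$ exponential Euler steps leave a total variation error of order at least $N^{-1/4}/\log N$ on some one-dimensional target with 1-Lipschitz score and second moment $\mathcal O(N^2)$. This holds for every monotone schedule if the friction is constant, and for every slow schedule if the friction is monotone. A matching upper bound holds for all targets of finite second moment. The complexity in fixed dimension is therefore $\tilde\Theta(\varepsilon^{-4})$, whereas overdamped annealing needs only $\tilde{\mathcal O}(\varepsilon^{-2})$ steps on the same class. The cause is a ratchet: annealing and discretization both heat the velocity, and an asymmetric potential turns this heat into a current.

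## 1 Introduction

Let $\nu$ be a probability measure on $\mathbb R^d$ with finite second moment $M_2$, and consider the convolution path
$$\pi_\tau=\nu*\mathcal N(0,\tau I)=e^{-\Psi_\tau(x)}\,dx .$$
Annealed Langevin methods pass from large to small $\tau$ by letting the potential follow a schedule $\tau(t)$. The classical version (Song and Ermon, 2019) is
$$dX_t=-\nabla\Psi_{\tau(t)}(X_t)\,dt+\sqrt2\,dW_t. \tag{ANOLD}$$
Nagler, Falk and Habring (2026) study its counterpart with momentum,
$$dX_t=V_t\,dt,\qquad dV_t=\{-\gamma(t)V_t-\nabla\Psi_{\tau(t)}(X_t)\}\,dt+\sqrt{2\gamma(t)}\,dW_t. \tag{ANULD}$$
For strongly convex potentials they obtain complexity $\tilde{\mathcal O}(\varepsilon^{-2})$, against the bound $\tilde{\mathcal O}(\varepsilon^{-6})$ for (ANOLD). They trace much of the gain to the accuracy of the exponential Euler scheme, which needs no convexity. One would thus expect momentum to help on multimodal targets too.

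**Does the lag have a direction?** Both dynamics lag behind the path, and the existing bounds measure the size of this lag. We ask whether it also has a direction. Can annealing carry mass steadily through a landscape across which the path itself moves no mass?

For (ANULD) it can. Take a density with periodic, asymmetric ripples. In the slow regime, lowering $\tau$ by $\delta$ shifts the mean position by about $\vartheta\delta$, where $\vartheta\ne0$. A numerical step of length $h$ shifts it by about $\vartheta h^2$, *with the same coefficient*. After $N$ steps the shift is of order $1+Nh^2$, while diffusion spreads it over a length $\sqrt{Nh}$. No choice of $h$ makes the ratio smaller than $N^{-1/4}$.

**Contributions.** We make this argument rigorous for one halving of the noise variance, from $\tau=2$ to $\tau=1$. Scores and initialization are exact, and the friction is monotone with values in a fixed interval $[\gamma_-,\gamma_+]\subset(0,\infty)$. The lower bounds assume that the friction is constant or that the schedule is slow.

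**Theorem 1.1** (continuous time, informal, see Theorem 4.1). *In fixed dimension, the best worst-case total variation error of (ANULD) at time $T$ is $\tilde\Theta(T^{-1/2})$.*

**Theorem 1.2** (discrete time, informal, see Theorems 5.1 and 5.2). *In fixed dimension, the best worst-case error of $N$ exponential Euler steps, of arbitrary sizes below a fixed constant, is $\tilde\Theta(N^{-1/4})$.*

The hard targets have polynomially bounded second moments. On such targets the overdamped errors are $\tilde{\mathcal O}(T^{-1})$ and $\tilde{\mathcal O}(N^{-1/2})$ (Lemma 4.1). In this setting, momentum therefore at least squares the worst-case cost, up to logarithms.

**Organization of the Article.** Section 2 discusses earlier work and Section 3 fixes the setting. Sections 4 and 5 treat continuous and discrete time. Section 6 lists limitations, and the longer proofs are in the appendices.

## 2 Related Work

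**Annealed Langevin sampling.** Guo et al. (2025) bound the error of (ANOLD) by the Wasserstein action of the path. Their analysis, and those of Cordero-Encinar et al. (2025) and Nitanda et al. (2026), give $\varepsilon^{-6}$ steps. Nagler et al. (2026) extend the action method to (ANULD) under convexity. Habring and Nagler (2026) prove reverse transportation inequalities for non-convex underdamped dynamics.

**Lower bounds for kinetic samplers.** Bou-Rabee (2026) and Sharma (2026) show that standard kinetic schemes do not accelerate in the condition number. Chen et al. (2026) use oscillating potentials to bound discretization bias from below. These works concern a fixed potential.

**Ratchets.** Transport driven by uneven heating (Büttiker, 1987) or by slowly deformed potentials (Parrondo, 1998) is classical in physics; see Reimann (2002). Buttà and Negrini (2008) find a cubic functional similar to ours for an ac-driven system. The corrector and its large-friction expansion are standard tools (Hairer and Pavliotis, 2008; Leimkuhler et al., 2016).

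**Putting the present article into context.** The new point is that the heat flow and the integrator drive such a ratchet, with equal coefficients, and that no admissible tuning stops it. We know of no earlier lower bound separating (ANULD) from (ANOLD).

## 3 Notation and Assumptions

**Notation.** We write $p_\tau$ for the density of $\pi_\tau$, $z=(x,v)$, and $m(f)=\int f\,dm$. Unless stated otherwise, $X_0\sim\pi_2$ and $V_0\sim\mathcal N(0,I)$ are independent. Constants may depend on $\gamma_\pm$. Schedules, frictions and step sizes are deterministic, and in the lower bounds they are fixed before $\nu$.

**Assumption 3.1** (Friction). The friction is monotone in time and takes values in $[\gamma_-,\gamma_+]\subset(0,\infty)$.

**Assumption 3.2** (Annealing schedule). In continuous time, $\tau:[0,T]\to[1,2]$ is non-increasing from $2$ to $1$. In discrete time we have steps $h_k\in(0,1]$ and levels $2=\tau_0\ge\dots\ge\tau_N=1$, and we put
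$$t_k=\sum_{i<k}h_i,\qquad T=t_N,\qquad \delta_k=\tau_k-\tau_{k+1},\qquad H=\sum_{k<N}h_k^2 .$$

Both assumptions hold throughout. A schedule is *$\kappa$-slow* if it drops by at most $\kappa$ on every time interval of length one. In discrete time the drop $\delta_k$ is counted at time $t_{k+1}$.

**Remark 3.1.** The schedules of Nagler et al. have speed $\mathcal O(1/T)$, so they are slow for large $T$. Our hard targets satisfy $|\Psi_\tau''|\le L_\tau:=1/\tau$, so their friction $2\sqrt{L_\tau}$ is covered. Adding an independent coordinate with law $\mathcal N(0,\tau)$ makes $L_\tau$ the exact smoothness constant.

## 4 Continuous Time Analysis

### 4.1 Warmup: The overdamped benchmark

We include the following lemma only to make the comparison self-contained, and do not optimize its dependence on $d$. The proof is in Appendix B.

**Lemma 4.1.** *Let $D=(d+1)\log(4(d+M_2))$.*

1. *For $\tau(t)=2-t/T$, (ANOLD) satisfies $\|\operatorname{law}(X_T)-\pi_1\|_{\rm TV}\le D/(2T)$.*
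2. *Its Euler–Maruyama discretization with $\tau_k=2-k/N$ and $h=(2ND)^{-1/2}$ has error $\lesssim D^{3/2}N^{-1/2}$.*

The proof shows that the overdamped lag essentially replaces $p_\tau$ by the tempered density $p_\tau^{1-1/(2T)}$. This local error does not accumulate across space.

### 4.2 Underdamped annealed Langevin

#### 4.2.1 Setup and periodic problem

Let $P(y)=1+\theta(\cos y+\sin2y)$ and $\psi=-\log P$. Expanding in $\theta$ gives
$$I_1:=\int_0^{2\pi}\psi'(\psi'')^2\,dy=3\pi\theta^3+\mathcal O(\theta^4),\qquad I_2:=\int_0^{2\pi}(\psi')^3\,dy=3\pi\theta^3+\mathcal O(\theta^4).$$
Fix $\theta\in(0,1/4)$ such that both are positive, and set $A=2\pi/\int_0^{2\pi}P^{-1}dy$. The heat flow of $P$ is
$$P_u(y)=1+\theta(e^{-u/2}\cos y+e^{-2u}\sin2y).$$

For $\ell\ge1$ put $\bar p_\tau(x)=P_{\tau/\ell^2}(x/\ell)$ and $\bar\Psi_\tau=-\log\bar p_\tau$. The *periodic problem* uses these potentials and starts from $\bar\pi_2$. Here $\bar\pi_\tau\propto\bar p_\tau(x)e^{-v^2/2}$ is a probability measure on $(\mathbb R/2\pi\ell\mathbb Z)\times\mathbb R$. Displacements $X_t-X_0$ are measured on the line.

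For frozen $(\tau,\gamma)$ the generator is $\mathcal L=v\partial_x-\bar\Psi_\tau'\partial_v+\gamma(\partial_v^2-v\partial_v)$. The *corrector*
$$\chi_{\tau,\gamma}(z)=\int_0^\infty\mathbb E_z[V_t]\,dt$$
solves $\mathcal L\chi=-v$. It is smooth, and all its derivatives grow at most polynomially in $v$ (Talay, 2002; Leimkuhler et al., 2016, Section 2). We use this regularity only to integrate by parts.

#### 4.2.2 The ratchet

**Lemma 4.2** (Ratchet coefficient). *We have*
$$\vartheta(\tau,\gamma):=\tfrac12\bar\pi_\tau\big(\chi_{\tau,\gamma}\,\bar p_\tau''/\bar p_\tau\big)=\tfrac12\bar\pi_\tau\big(\chi_{\tau,\gamma}\,(v^2-1)\bar\Psi_\tau''\big). \tag{1}$$
*As $\ell\to\infty$, uniformly in $\tau\in[1,2]$ and $\gamma\in[\gamma_-,\gamma_+]$,*
$$\vartheta(\tau,\gamma)=\frac{AI_1}{4\pi\gamma^4\ell^5}\,(1+o(1)). \tag{2}$$

The first expression in (1) is the displacement per unit decrease of $\tau$. The second is the displacement caused by heating the velocity in proportion to the curvature.

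A schedule that jumps might conceivably cancel this drift. To exclude this, consider the exact periodic dynamics with level $\tau_k$ on $[t_k,t_{k+1})$ and level $1$ after $T$. Let $\Delta^\infty=\lim_{t\to\infty}\mathbb E[X_t-X_0]$.

**Lemma 4.3** (Fast schedules). *Given $\kappa>0$ and $\ell_0\ge1$, there are a finite set $\mathcal F\subset[\ell_0,\infty)$ and $c_1>0$ with the following property. If the friction is constant and the schedule is not $\kappa$-slow, then $\Delta^\infty\ge c_1$ for some $\ell\in\mathcal F$.*

Both lemmas are proved in Appendix A.2. The next theorem is derived from the discrete analysis at the end of Section 5.

**Theorem 4.1.** *There are $c,C,\kappa>0$, depending only on $\gamma_\pm$, such that the following holds. If the friction is constant or the schedule is $\kappa$-slow, then for some $\nu$ on $\mathbb R$ with $M_2\le C(1+T)^2$ and $|\Psi_\tau''|\le1/\tau$, (ANULD) satisfies*
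$$\|\operatorname{law}(X_T)-\pi_1\|_{\rm TV}\ge\frac{c}{\sqrt{1+T}\,\log(3+T)} .$$
*Conversely, for $T\ge1$ and $\tau(t)=(3+\cos(\pi t/T))/2$, the error is at most $Cd^{3/2}T^{-1/2}$ for every $\nu$ on $\mathbb R^d$.*

## 5 Discrete Time Analysis

The exponential Euler scheme solves, for $t\in(t_k,t_{k+1}]$,
$$d\mathbb X_t=\mathbb V_t\,dt,\qquad d\mathbb V_t=\{-\gamma_k\mathbb V_t-\nabla\Psi_{\tau_k}(\mathbb X_{t_k})\}\,dt+\sqrt{2\gamma_k}\,dW_t. \tag{EE}$$
Let $\Delta=\mathbb E[\mathbb X_T-\mathbb X_0]$ be its displacement in the periodic problem, and let $\vartheta_k=\vartheta(\tau_k,\gamma_k)$. The following three lemmas are proved in Appendix A.3.

**Lemma 5.1** (Displacement). *Fix $\ell$ and $\eta>0$. There are $h_*,\kappa,S>0$ such that, if all $h_k\le h_*$, the following hold.*

1. *If the schedule is $\kappa$-slow, then $|\Delta-\sum_k\vartheta_k(h_k^2+\delta_k)|\le\eta(1+H)$.*
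2. *If the friction is constant and $\sum_{t_{k+1}>T-S}\delta_k\le\kappa$, then $|\Delta-\sum_k\vartheta_kh_k^2-\Delta^\infty|\le\eta(1+H)$.*

**Lemma 5.2** (From the circle to the line). *Fix a sufficiently large $\ell$ and $c_0>0$, and suppose $\Delta\ge c_0(1+H)$. Then there are $\nu$ on $\mathbb R$ with $M_2\le C(1+T)^2$ and $|\Psi_\tau''|\le1/\tau$, and a continuous $f:\mathbb R\to[0,1]$, such that*
$$\mathbb Ef(\mathbb X_T)-\pi_1(f)\ge c\,\min\Big\{1,\frac{1+H}{\sqrt{1+T}\,\log(3+T)}\Big\}.$$
*The constants depend only on $\ell,c_0,\gamma_\pm$.*

**Lemma 5.3** (Late annealing). *Given $S,\kappa>0$, there is $h_*>0$ with the following property. If all $h_k\le h_*$ and $\sum_{t_{k+1}>T-S}\delta_k>\kappa$, then for $\nu=\mathcal N(0,2S^2)$ the output is a centred Gaussian whose variance exceeds that of $\pi_1$ by at least $\kappa/8$.*

**Theorem 5.1** (Lower bound). *There are $c,C,h_*,\kappa_*>0$, depending only on $\gamma_\pm$, such that the following holds. Suppose that all $h_k\le h_*$, and that the friction is constant or the schedule is $\kappa_*$-slow. Then for some $\nu$ on $\mathbb R$ with $M_2\le C(1+T)^2$ and $|\Psi_\tau''|\le1/\tau$,*
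$$\|\operatorname{law}(\mathbb X_T)-\pi_1\|_{\rm TV}\ \ge\ c\,\min\Big\{1,\frac{1+H}{\sqrt{1+T}\,\log(3+T)}\Big\}\ \ge\ \frac{c}{2N^{1/4}\log(3+N)} .$$

*Proof.* By (2), choose $\ell_0$ such that, for each $\ell\ge\ell_0$, Lemma 5.2 applies and $c_\ell:=\inf_{\tau,\gamma}\vartheta>0$. Lemma 5.1 with $\ell=\ell_0$ and $\eta=c_{\ell_0}/2$ provides $\kappa_*$ such that $\kappa_*$-slow schedules satisfy $\Delta\ge\eta(1+H)$. Lemma 5.2 settles this case.

Otherwise the friction is constant. Take $\mathcal F$ and $c_1$ from Lemma 4.3 with $\kappa=\kappa_*$. Apply Lemma 5.1 to each $\ell\in\mathcal F$ with $\eta=\frac12\min\{c_1,\min_{\mathcal F}c_\ell\}$, and keep the largest $S$ and the smallest $\kappa$. If $\sum_{t_{k+1}>T-S}\delta_k\le\kappa$, then $\Delta\ge\eta(1+H)$ for some $\ell\in\mathcal F$, and Lemma 5.2 applies. If not, Lemma 5.3 gives a constant error. Let $h_*$ be the least of the finitely many thresholds used.

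Finally, $T\le N$ and $T^2\le NH$. Hence $1+T\le2\sqrt{N(1+H)}$, which gives the second inequality. ∎

**Theorem 5.2** (Upper bound). *Let $T\ge1$ and $\tau_k=(3+\cos(\pi t_k/T))/2$. For every $\nu$ on $\mathbb R^d$ with $M_2<\infty$,*
$$D_{\rm KL}(\pi_1\,|\operatorname{law}(\mathbb X_T))\lesssim d^3\Big(\frac1T+\sum_kh_k^3\Big).$$
*For (ANULD) the same bound holds without the sum.*

The proof is in Appendix A.4. Taking $h_k=N^{-1/2}$ and using Pinsker's inequality gives error $\lesssim d^{3/2}N^{-1/4}$. The lower bound passes to any $d$ by taking products with a point mass.

**Corollary 5.1** (Complexity). *Let $C$ be large enough and $\varepsilon\le1/2$. Among the schemes allowed in Theorem 5.1, the least $N$ that achieves total variation error $\varepsilon$ for all $\nu$ on $\mathbb R^d$ with $M_2\le CN^2$ satisfies*
$$\varepsilon^{-4}\log^{-4}(1/\varepsilon)\ \lesssim\ N\ \lesssim\ d^6\varepsilon^{-4}.$$
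*By Lemma 4.1, the overdamped scheme meets the same requirement with $N=\tilde{\mathcal O}(d^3\varepsilon^{-2})$.*

The action of the path is at most $\frac14\int_1^2\pi_\tau(|\nabla\Psi_\tau|^2)\,d\tau\le d/4$. Hence no bound for these schemes in terms of dimension, smoothness and action alone can improve the exponent $4$.

*Proof of Theorem 4.1.* The upper bound is part of Theorem 5.2. For the lower bound take $\kappa=\kappa_*/2$, and sample the schedule and friction on uniform grids with mesh tending to zero. Eventually Theorem 5.1 applies and $H\le1$. The targets and test functions constructed in its proof then come from a finite list, so we may fix them along a subsequence. Under synchronous coupling $\mathbb X_T\to X_T$ in $L^2$. The conclusions of Lemmas 5.2 and 5.3 both pass to this limit. ∎

## 6 Conclusion, limitations and future work

Along the convolution path, inertia converts annealing lag and discretization error into a directed current. In the setting of Corollary 5.1 this fixes the complexity at $\tilde\Theta(\varepsilon^{-4})$ in fixed dimension, and reverses the ranking suggested by earlier upper bounds.

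**Limitations.** The hard targets widen with $T$, so our results do not conflict with bounds for a fixed strongly log-concave target. The constants are small and deteriorate at large friction, as (2) shows. We do not cover large steps, or varying friction combined with a fast schedule. We treat one halving of the plain convolution path from an exact start, and not its variance preserving version.

**Future work.** Identity (1) suggests evaluating the score at the extrapolated point $x+\frac12(h+|\dot\tau|)v$, which formally cancels both sources of heat. We have not analysed this scheme. The sharp dependence on $d$ also remains open.

## A Proofs of the main results

### A.1 Mixing on the circle

For a signed measure $m$ put $\|m\|_*=\int(1+|v|)\,d|m|$.

**Lemma A.1.** *Fix $\ell$. Consider (EE) or the exact dynamics, with potentials among the $\bar\Psi_\tau$ and frictions in $[\gamma_-,\gamma_+]$, both piecewise constant on a grid of mesh at most one. If $m_s$ has total mass zero at a grid time $s$, its evolution satisfies $\|m_t\|_*\le Ce^{-\lambda(t-s)}\|m_s\|_*$. The constants $C,\lambda>0$ depend only on $\ell,\gamma_\pm$.*

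*Proof.* We follow Hairer and Mattingly (2011). Group the steps into blocks $[s,t]$ of length between $1$ and $2$, and let $\mathcal P_z$ be the transition law over a block. The force is bounded, so $\mathcal P_z(|v|)\le e^{-\gamma_-}|v|+K$. Put $R_0=4K/(1-e^{-\gamma_-})$.

Without force, the transition law $\mathcal P^0_z$ is the projection of a Gaussian whose covariance does not depend on $z$. This covariance is uniformly nondegenerate. Indeed, noise entering at time $r$ acts in the direction $(a(r),1)$, where $a(r)=\int_r^t\exp(\int_u^t\gamma)\,du$ has slope at most $-1$.

For $|v|\le R_0$, Cauchy–Schwarz and Girsanov's theorem therefore give, for all measurable $E$,
$$\mathcal P_0^0(E)\le C\,\mathcal P_z^0(E)^{1/2}\le C'\,\mathcal P_z(E)^{1/4}.$$
One of $E$ and $E^c$ has $\mathcal P^0_0$-mass at least $1/2$. Hence $\|\mathcal P_z-\mathcal P_{z'}\|_{\rm TV}\le1-c$ whenever $|v|+|v'|\le R_0$.

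Let $b=c/(2K)$. A maximal coupling contracts the metric $1_{z\ne z'}(2+b|v|+b|v'|)$ by a fixed factor. This follows from the overlap when $|v|+|v'|\le R_0$, and from the drift bound otherwise. The associated transport distance is $\int(1+b|v|)\,d|m|$. An incomplete last block costs a constant factor. ∎

### A.2 Continuous Time

In this subsection, constants are uniform in large $\ell$. Put $y=x/\ell$, $\Gamma=\gamma\ell$, $u=\tau/\ell^2$ and $\psi_u=-\log P_u$. We omit the index $u$ when it is fixed. After multiplication by $\ell$, the generator becomes
$$\mathcal L=v\partial_y-\psi'\partial_v+\Gamma(\partial_v^2-v\partial_v),$$
and $\Phi=y+\chi/\ell$ satisfies $\mathcal L\Phi=0$.

Inner products and norms are those of $L^2(\bar\pi_\tau)$, and $\Pi$ averages over $v$. Let $L=\partial_y^2-\psi'\partial_y$. Define $\varphi=\varphi_u$ by $\varphi(0)=0$ and $\varphi'=A_ue^{\psi}$, where $A_u=2\pi/\int_0^{2\pi} e^\psi$. Then $L\varphi=0$ and $\varphi-y$ is periodic.

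**Lemma A.2.** *We have $\|\partial_v\Phi-\varphi'/\Gamma\|\lesssim\Gamma^{-2}$. Moreover, if $w$ is periodic, centred and as regular as $\chi$, and $f=\mathcal Lw$, then $\|w-\Gamma L^{-1}\Pi f\|\lesssim\|f\|$.*

*Proof.* We use the identity $\Gamma\|\partial_vw\|^2=-\langle f,w\rangle$ and the Gaussian Poincaré inequality $\|w-\Pi w\|\le\|\partial_vw\|$. For $w=\Phi-\varphi-v\varphi'/\Gamma$ one finds $f=-(v^2-1)\varphi''/\Gamma$. Here $\Pi f=0$, so $\|\partial_vw\|\le\|f\|/\Gamma$. This is the first claim.

For the second, let $g(y)$ be smooth and centred, and let $a=L^{-1}g$, so that $\|a\|_{H^2}\lesssim\|g\|$. Then
$$\mathcal L^*(\Gamma a-va')=g+(v^2-1)a''.$$
Pairing with $w$ yields $\|w-\Gamma L^{-1}\Pi f\|\lesssim\|f\|+\|\partial_vw\|$. Consequently $\Gamma\|\partial_vw\|^2\lesssim\|f\|(\Gamma\|f\|+\|\partial_vw\|)$, and so $\|\partial_vw\|\lesssim\|f\|$. ∎

#### Proof of Lemma 4.2

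In the original variables,
$$\mathcal L^*(v\bar\Psi'-\gamma\bar\Psi)=\bar p''/\bar p-(v^2-1)\bar\Psi''.$$
Pairing the left side with $\chi$ gives $-\bar\pi(v^2\bar\Psi'-\gamma v\bar\Psi)=0$. This proves (1).

For (2), return to the rescaled variables. Let $m_n=\Pi(\mathrm{He}_n\Phi)$, with $\mathrm{He}_n(v)$ the probabilists' Hermite polynomials. Then $\vartheta=\langle m_2,\psi''\rangle/(2\ell)$. With $\partial^*g=-g'+\psi'g$, the equation $\mathcal L\Phi=0$ reads
$$\partial^*m_1=0,\qquad n\Gamma m_n=n\,m_{n-1}'-\partial^*m_{n+1}\quad(n\ge1).$$
Thus $m_1=be^\psi$, and Lemma A.2 gives $b=A_u/\Gamma+\mathcal O(\Gamma^{-2})$. For $n\ge2$ and smooth periodic $g$,
$$\Gamma\langle m_n,g\rangle=\langle m_{n-1},\partial^*g\rangle-\tfrac1n\langle m_{n+1},g'\rangle. \tag{3}$$

Lemma A.2 also gives $\|m_n\|\le C_n/\Gamma$ for $n\ge1$. Induction on $j$ in (3) then yields $\langle m_n,g\rangle=\mathcal O(\Gamma^{-\min(n,j)})$, hence $\langle m_n,g\rangle=\mathcal O(\Gamma^{-n})$. Applying (3) twice, we get
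$$\langle m_3,\psi'''\rangle=\Gamma^{-2}\langle m_1'',\psi'''\rangle+\mathcal O(\Gamma^{-5}).$$
Moreover,
$$\langle m_1',\psi''\rangle=\frac b{2\pi}\int\psi'\psi''=0,\qquad \langle m_1'',\psi'''\rangle=\frac b{2\pi}\int(\psi''+\psi'^2)\psi'''=-\frac b\pi\int\psi'(\psi'')^2 .$$
Equation (3) with $n=2$ now gives
$$\langle m_2,\psi''\rangle=-\frac{\langle m_3,\psi'''\rangle}{2\Gamma}=\frac{A_u}{2\pi\Gamma^4}\int\psi_u'(\psi_u'')^2+\mathcal O(\Gamma^{-5}).$$
Since $u\le2/\ell^2$, (2) follows. ∎

#### Proof of Lemma 4.3

Write $\chi_\tau=\chi_{\tau,\gamma}$. All $o(1)$ terms refer to $\ell\to\infty$ and are uniform in the schedule and in $\gamma$.

*Step 1: dependence of the corrector on $\tau$.* Let $\zeta=\partial_u\varphi_u|_{u=0}$. It is periodic and satisfies $L\zeta=(\partial_u\psi_u')\varphi'$ at $u=0$. We have
$$\mathcal L_{u'}(\Phi_{u'}-\Phi_u)=(\psi_{u'}'-\psi_u')\,\partial_v\Phi_u .$$
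Both parts of Lemma A.2 therefore give, in $L^2$ and modulo constants,
$$\chi_{\tau'}-\chi_\tau=\frac{\tau'-\tau}{\ell}\,(\zeta+o(1)). \tag{4}$$
Let $\mu\propto P(y)e^{-v^2/2}$ be the limiting equilibrium and let $\sigma=P''/P$. Then $\partial_\tau\bar\pi_\tau=(\sigma+o(1))\mu/(2\ell^2)$, with a pointwise uniform error. Since $\zeta'=(\partial_uA_u)/P-AP''/(2P^2)$, integration by parts gives
$$K_0:=-\mu(\sigma\zeta)=\frac1{2\pi}\int P'\zeta'=-\frac A{4\pi}\int\frac{P'P''}{P^2}=\frac{AI_2}{4\pi}>0 .$$

*Step 2: a quadratic form.* Let $\mathcal P_{k,i}$ be the exact transition kernel from $t_{k+1}$ to $t_{i+1}$, and let $j_k=\bar\pi_{\tau_k}-\bar\pi_{\tau_{k+1}}$. The process $X+\chi_{\tau_i}$ is a martingale on the $i$-th interval. Hence the expected displacement after $t_{k+1}$, as a function of the state at that time, is
$$\chi^\infty_{k+1}=\chi_{\tau_{k+1}}+\sum_{i>k}\mathcal P_{k,i}(\chi_{\tau_{i+1}}-\chi_{\tau_i}).$$
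On the $k$-th interval, $\bar\pi_{\tau_k}$ is invariant and has mean velocity zero. Telescoping gives
$$\Delta^\infty=\sum_kj_k(\chi^\infty_{k+1}). \tag{5}$$

The measure $j_k\mathcal P_{k,i}$ has mass zero and satisfies $|j_k\mathcal P_{k,i}|\le C\delta_k\ell^{-2}\mu$. Indeed, each interval preserves its own equilibrium, and $\bar\pi_{\tau_i}\le e^{C\delta_i}\bar\pi_{\tau_{i+1}}$. We may thus insert (4) in the terms with $i>k$. The remaining terms are
$$j_k(\chi_{\tau_{k+1}})=\int_{\tau_{k+1}}^{\tau_k}\big\{\vartheta(\tau,\gamma)+(\partial_\tau\bar\pi_\tau)(\chi_{\tau_{k+1}}-\chi_\tau)\big\}\,d\tau=\frac{K_0\delta_k^2+o(1)\delta_k}{4\ell^3},$$
by (2) and (4). Altogether,
$$4\ell^3\Delta^\infty=\sum_{k,i}\delta_k\delta_iK_{k,i}+o(1),\qquad K_{k,i}=K_{i,k}=-\mu(\sigma\,\mathcal P_{k,i}\zeta)\quad(k\le i).$$

*Step 3: choice of scale.* Write $s_{k,i}=|t_{i+1}-t_{k+1}|$. The kernel has three properties.

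- It is bounded: $|K_{k,i}|\le C_0$.
- It satisfies $|K_{k,i}-K_0|\le Cs_{k,i}/\ell$, because $\zeta$ is Lipschitz and $\mathbb E|V_t|\le C$.
- For fixed $\ell$, it tends to zero uniformly as $s_{k,i}\to\infty$, by Lemma A.1 and $\mu(\sigma)=0$.

Let $F(s)=\sum_{s_{k,i}\le s}\delta_k\delta_i$. This function is non-decreasing and at most one. Since the schedule is not $\kappa$-slow, $F(1)\ge\kappa^2$.

Put $\eta=K_0\kappa^2/8$, fix an integer $n\ge C_0/\eta$, and let $s_1=1$. Given $s_j$, choose $\ell_j\ge\ell_0$ so large that $Cs_j/\ell_j$ and the $o(1)$ term are at most $\eta$ in size. Then choose $s_{j+1}>s_j$ such that $|K_{k,i}|\le\eta$ for $\ell=\ell_j$ and $s_{k,i}>s_{j+1}$. These choices do not depend on the schedule.

Some $j\le n$ satisfies $F(s_{j+1})-F(s_j)\le1/n$. For this $j$,
$$4\ell_j^3\Delta^\infty\ge K_0\kappa^2-4\eta=K_0\kappa^2/2 .$$
Take $\mathcal F=\{\ell_1,\dots,\ell_n\}$. ∎

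### A.3 Discretization

Constants may now depend on $\ell$.

#### Proof of Lemma 5.1

*Step 1: defects.* Let $Q_k$ be the $k$-th kernel of the periodic scheme, and let $\bar\pi^k=\bar\pi_{\tau_k}$. Define
$$\chi_k(z)=\mathbb E[\mathbb X_T-\mathbb X_{t_k}\mid(\mathbb X_{t_k},\mathbb V_{t_k})=z].$$
A step started from $\bar\pi^k$ has mean displacement zero, since $\bar\pi^k(v)=\bar\pi^k(\bar\Psi'_{\tau_k})=0$. Thus $\bar\pi^k(\chi_k)=\bar\pi^kQ_k(\chi_{k+1})$. With $d_i=\bar\pi^iQ_i-\bar\pi^i$ and $j_i=\bar\pi^i-\bar\pi^{i+1}$, it follows that
$$\bar\pi^k(\chi_k)=\sum_{i\ge k}(d_i+j_i)(\chi_{i+1}),\qquad \Delta=\bar\pi^0(\chi_0). \tag{6}$$
We claim that, in $\|\cdot\|_*$,
$$d_k=\tfrac12h_k^2(v^2-1)\bar\Psi_{\tau_k}''\,\bar\pi^k+\mathcal O(h_k^3),\qquad j_k=\tfrac12\delta_k\frac{\bar p_{\tau_k}''}{\bar p_{\tau_k}}\,\bar\pi^k+\mathcal O(\delta_k^2). \tag{7}$$

The second formula is the heat equation. For the first, it suffices to consider small $h$. A step applies the map
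$$(x,v)\mapsto\Big(x+av-\frac{h-a}{\gamma}\bar\Psi'(x),\ e^{-\gamma h}v-a\bar\Psi'(x)\Big),\qquad a=\frac{1-e^{-\gamma h}}\gamma,$$
and adds Gaussian noise whose covariance is smooth in $h$. Eliminating $v$ reduces the inversion of this map to that of a circle diffeomorphism close to the identity. Hence the density of $\bar\pi Q$ is a smooth function of $h\ge0$ with values in Schwartz space, uniformly in $(\tau,\gamma)$.

To find its Taylor coefficients, note that for a test function $f$,
$$\tfrac d{dt}\mathbb Ef=\mathbb E[\mathcal Lf]+\mathbb E[(\bar\Psi'(\mathbb X_t)-\bar\Psi'(\mathbb X_0))\,\partial_vf].$$
At $t=0$ this vanishes, and its derivative is $\bar\pi(v\bar\Psi''\partial_vf)=\bar\pi((v^2-1)\bar\Psi''f)$. This proves (7).

*Step 2: freezing the coefficients.* Let $m$ have mass zero. By Lemma A.1,
$$|m(\chi_k)|+|m(\chi_{\tau,\gamma})|\le C\|m\|_*, \tag{8}$$
and the contribution of times more than $S$ after the start is at most $Ce^{-\lambda S}\|m\|_*$.

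Fix $\rho\in(0,1)$. Call $k$ *good* if $t_{k+1}+S\le T$ and, until time $t_{k+1}+S$, the level and friction stay within $\rho$ of $\tau_k$ and $\gamma_k$. On this window, synchronous coupling and Grönwall's inequality bound the mean distance between the scheme and the frozen exact dynamics by $C_S(\rho+h_*)(1+|v|)$. For good $k$ we therefore have
$$|m(\chi_{k+1})-m(\chi_{\tau_k,\gamma_k})|\le\big(Ce^{-\lambda S}+C_S(\rho+h_*)\big)\|m\|_* .$$
By (1) and (7), it follows that
$$d_k(\chi_{k+1})=(\vartheta_k+\mathcal O(\eta'))h_k^2,\qquad j_k(\chi_{k+1})=(\vartheta_k+\mathcal O(\eta'))\delta_k,$$
where $\eta'=e^{-\lambda S}+C_S(\rho+h_*)$. This is arbitrarily small if we choose first $S$, and then $\rho$ and $h_*$.

*Step 3: the other indices.* The level and the friction are monotone, so they cross multiples of $\rho$ at most $C/\rho$ times. The times $t_{k+1}$ of bad indices thus lie in $C/\rho$ intervals of length $S$. Hence
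$$\sum_{\rm bad}h_k^2\le C(S+1)h_*/\rho,$$
and for a $\kappa$-slow schedule $\sum_{\rm bad}\delta_k\le C(S+1)\kappa/\rho$. Decreasing $h_*$ and $\kappa$, and using (6)–(8), proves part 1.

The estimate of $\sum_kd_k(\chi_{k+1})$ did not use slowness. For part 2, couple the scheme instead with the exact dynamics that has the same schedule. If $t_{k+1}\le T-S$, this gives
$$|j_k(\chi_{k+1}-\chi^\infty_{k+1})|\le(Ce^{-\lambda S}+C_Sh_*)\delta_k .$$
By Lemma A.1, the other indices contribute at most $C\kappa$. Now use (5). ∎

#### Proof of Lemma 5.2

*Step 1: range of the periodic scheme.* Start it from $(x,v)$ at any grid time, and let $M=\sup_t|\mathbb X_t-x|$. Divide the remaining steps into at most $1+T$ blocks as in Lemma A.1, and let $V_i^*$ be the supremum of $|\mathbb V|$ on block $i$. The velocity is an Ornstein–Uhlenbeck process plus a bounded term. So for $q\ge2$,
$$\|V_i^*\|_q\le C(\sqrt q+e^{-\gamma_-i}|v|),\qquad \big\|\sup_t|\mathbb V_t|\big\|_q^2\le\sum_i\|V_i^*\|_q^2\le C(q(1+T)+v^2). \tag{9}$$

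The process $\mathbb X_{t_k}+\chi_k$ is a martingale. By (6)–(8),
$$|\chi_k(z)-\bar\pi^k(\chi_k)|\le C(1+|v|),\qquad|\bar\pi^k(\chi_k)-\bar\pi^{k+1}(\chi_{k+1})|\le C(h_k^2+\delta_k).$$
Its increment $\xi_i$ over block $i$ is therefore at most $C(1+V_i^*)$ in size. Martingale differences satisfy $\|\sum\xi_i\|_q^2\le(q-1)\sum\|\xi_i\|_q^2$ (Rio, 2009). With Doob's inequality we obtain
$$\|M\|_q\le C\big(1+H+q\sqrt{1+T}+\sqrt q\,|v|\big).$$

Let $q=q_0\log(3+T)$, with $q_0\ge2$ to be chosen last. Put
$$v_*=C_1\sqrt{q(1+T)},\qquad B=\lceil1+H\rceil+q\sqrt{1+T},\qquad\Lambda=2\pi\ell .$$
Let $R$ be the least multiple of $\Lambda$ above $C_2B$. Choose $C_1$ and then $C_2$ large, independently of $q_0$. Then $R\ge4\max(\Lambda,v_*)$, and
$$\mathbb P(M>R/4)\le e^{-q},\qquad\mathbb E[M;\,M>R/4]\le Re^{-q}, \tag{10}$$
both for $|v|\le v_*$ and for standard Gaussian $v$.

*Step 2: the target.* Define
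$$\nu(dx)=Z^{-1}P(x/\ell)\,e^{-(|x|-4R)_+/8}\,dx .$$
Then $Z\asymp R\asymp B$ and $M_2\lesssim B^2$. For large $\ell$, the log-density is $\frac14$-Lipschitz, and so $|\Psi_\tau'|\le\frac14$. Thus (9) also holds for the scheme run on $\nu$, and its velocity exceeds $v_*$ with probability at most $e^{-q}$.

To check smoothness, write $X=Y+\sqrt\tau\,\xi$ with $Y\sim\nu$ and $\xi\sim\mathcal N(0,1)$ independent. Integration by parts gives $\mathbb E[\xi^2|X]\le1+\frac{\sqrt2}4\mathbb E[|\xi|\,|X]$, so $\mathbb E[\xi^2|X]\le2$. Hence $\tau\Psi_\tau''=1-\operatorname{Var}(\xi|X)\in[-1,1]$.

On $[-2R,2R]$, Gaussian tails give
$$|Zp_\tau-\bar p_\tau|+|Zp_\tau'-\bar p_\tau'|\le Ce^{-R^2}. \tag{11}$$
Consider the hybrid scheme that uses $\Psi'_\tau$ on this interval and $\bar\Psi'_\tau$ outside. By Girsanov's theorem, its path law is within $C\sqrt Te^{-R^2}\le Ce^{-q}$ of the periodic one in total variation. It agrees with the true scheme until it leaves the interval.

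By (10), we conclude the following. From any grid state with $|x|\le R$ and $|v|\le v_*$, the true and periodic schemes can be coupled so that they coincide and move at most $R/4$, except with probability $Ce^{-q}$.

*Step 3: the flux through the origin.* Let $f(x)=\min\{1,x_+/\Lambda\}$. By the heat equation and (11),
$$\pi_2(f)-\pi_1(f)=\int_1^2\frac{p_\tau(0)-p_\tau(\Lambda)}{2\Lambda}\,d\tau=\mathcal O(e^{-q}).$$
It remains to evaluate $\mathbb E[f(\mathbb X_T)-f(\mathbb X_0)]$.

Trajectories with $|\mathbb X_0|>R$ contribute $\mathcal O(e^{-q})$. Indeed, while $|\mathbb V|\le v_*$, each step moves at most $R/4$. The first grid position in $[-R,R]$ then has modulus at least $3R/4$. By the Markov property and Step 2, the value of $f$ subsequently changes with probability at most $Ce^{-q}$.

For $|\mathbb X_0|\le R$, replace the scheme by the periodic one and the initial density by $\bar p_2/Z$, at a cost of $\mathcal O(e^{-q})$. Each period has mass $\Lambda/Z$, and
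$$\sum_{n\in\mathbb Z}\{f(b+n\Lambda)-f(a+n\Lambda)\}=\frac{b-a}\Lambda ,$$
where all terms have the same sign. Apply this with $a=\mathbb X_0\in[0,\Lambda)$ and $b=\mathbb X_T$. Periods outside $[-R,R]$ contribute only if $M>R/4$, and then at most $M/\Lambda$. By (10),
$$\mathbb Ef(\mathbb X_T)-\pi_1(f)=\frac\Delta Z+\mathcal O(e^{-q})\ge c\,\frac{1+H}B-Ce^{-q}.$$
The constants here do not depend on $q_0$. Since $(1+H)/B\ge e^{-q/2}/(2q)$, a large $q_0$ absorbs the last term. With $q_0$ fixed, $B\lesssim1+T$, and the lemma follows. ∎

#### Proof of Lemma 5.3

Put $s=2S^2$ and $\lambda_k=1/(s+\tau_k)$. The scheme is linear, with step matrices
$$M_k=I+h_k\begin{pmatrix}0&1\\-\lambda_k&-\gamma_k\end{pmatrix}+\mathcal O(h_k^2).$$
Let $E_k$ be its covariance at time $t_k$ minus $\operatorname{diag}(s+\tau_k,1)$. Then $E_0=0$ and
$$E_{k+1}=M_kE_kM_k^\top+\delta_ke_1e_1^\top+\mathcal O(h_k^2).$$

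For small $b>0$, the form $\lambda_kx^2+v^2+2bxv$ is positive definite. Its derivative along the frozen noiseless flow is
$$-2(\gamma_k-b)v^2-2b\gamma_kxv-2b\lambda_kx^2,$$
which is negative definite. Changing $k$ to $k+1$ multiplies the form by at most $1+C\delta_k$. For small $h_*$, products of the $M_k$ thus decay exponentially in elapsed time, and the $\mathcal O(h_k^2)$ terms contribute at most $C_Sh_*$ to $E_N$.

A noiseless trajectory from $(1,0)$ satisfies $|x_t-1|\le t^2/s\le\frac12$ for $t\le S$. Therefore
$$(E_N)_{11}\ge\sum_k\delta_k\big[(M_{N-1}\cdots M_{k+1})_{11}\big]^2-C_Sh_*\ge\kappa/4-C_Sh_*,$$
which is at least $\kappa/8$ for small $h_*$. ∎

### A.4 Proof of Theorem 5.2

Let $\tau(t)=(3+\cos(\pi t/T))/2$. We use the reference process of Nagler et al. (2026), which here reads
$$d\hat X_t=(\hat V_t+\tfrac12\dot\tau G_t)\,dt,\qquad d\hat V_t=-(\gamma\hat V_t+G_t)\,dt+\sqrt{2\gamma}\,dW_t,\qquad G_t=\nabla\Psi_{\tau(t)}(\hat X_t).$$
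Its drift is locally Lipschitz and has linear growth (Appendix B). The curve $\pi_{\tau(t)}\otimes\mathcal N(0,I)$ solves its Fokker–Planck equation. By uniqueness and the superposition principle (Trevisan, 2016), this curve gives its marginal laws.

Write $X=Y+\sqrt\tau\,\xi$ as before. Up to signs and powers of $\tau$, the first three derivatives of $\Psi_\tau$ are the conditional cumulants of $\xi$ given $X$, with an additional identity matrix in the Hessian. Jensen's inequality gives
$$\mathbb E|\nabla\Psi|^2\le d,\qquad\mathbb E\big[|\nabla^2\Psi|_{\rm HS}^2+|\nabla^2\Psi\nabla\Psi|^2+|\nabla\Delta\Psi|^2\big]\lesssim d^3 .$$
Since $\partial_\tau\nabla\Psi=\frac12\nabla\Delta\Psi-\nabla^2\Psi\nabla\Psi$, we obtain $\mathbb E|\dot G_t|^2\lesssim d^3$.

Set $V_t=\hat V_t+\frac12\dot\tau G_t$. Then $d\hat X_t=V_t\,dt$ and $V_0=\hat V_0$. The drift of $V$ differs from that of (EE) by
$$u_t=\tfrac12(\gamma\dot\tau+\ddot\tau)G_t+\tfrac12\dot\tau\dot G_t-(G_t-G_{t_k}),$$
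and $\mathbb E|u_t|^2\lesssim d^3(T^{-2}+h_k^2)$. Girsanov's theorem with localization, followed by data processing, bounds the divergence by $\int_0^T\mathbb E|u_t|^2/(4\gamma)\,dt$. For (ANULD) the last term of $u_t$ is absent. ∎

## B Helper Results: proof of Lemma 4.1

In this appendix $\Delta$ denotes the Laplacian.

**Moments.** Let $U=U_\tau=-\log\int e^{-|x-y|^2/(2\tau)}\nu(dy)\ge0$, so that $\nabla U=\nabla\Psi_\tau$. With $X=Y+\sqrt\tau\,\xi$ we have $\mathbb E[e^{|\xi|^2/2}|X]=e^{U}$, and hence
$$\mathbb E[|\xi|^k|X]\le C_k(1+U)^{k/2}. \tag{12}$$
Jensen's inequality gives $U\le|x|^2+M_2$, so $\nabla U$ has linear growth.

Hölder's inequality with the weight $1+|x|^2/(M_2+d\tau)$ yields
$$\pi_\tau(e^{U/(d+1)})=(2\pi\tau)^{-d/(2d+2)}\int p_\tau^{d/(d+1)}\le2\sqrt{d+M_2}.$$
By Jensen's inequality,
$$\pi_\tau(e^{U/D})\le\sqrt e. \tag{13}$$

**Part 1.** Put $\alpha=1/(2T)$ and $r_\tau=p_\tau e^{\alpha U}$. We may assume $\alpha D\le1$. Using $\partial_\tau U=\frac12(\Delta U-|\nabla U|^2-d/\tau)$ and $\dot\tau=-2\alpha$, we compute
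$$\Delta r+\nabla\cdot(r\nabla U)-\partial_tr=\alpha^2(\Delta U-d/\tau)\,r\le0. \tag{14}$$
The sign comes from the Li–Yau bound $\nabla^2U\preceq I/\tau$.

Thus $r$ is a supersolution of the Fokker–Planck equation, and $r_2\ge p_2$. Apply the maximum principle to the process killed outside a ball, and let the radius grow. This shows that the density of $X_T$ is at most $r_1$. By (13), the error is at most $\pi_1(e^{\alpha U})-1\le e^{\alpha D/2}-1\le\alpha D$.

**Part 2.** Now $\alpha=1/(2Nh)=hD$, and we may assume $\alpha\le1/(2D)$. For $0\le s\le h$, the map $F_s=\mathrm{id}-s\nabla U$ is a diffeomorphism, and $B_s=(I-s\nabla^2U)^{-1}$ has norm at most $2$. For a smooth function $g$ and a compactly supported test function $f$,
$$\frac d{ds}\int(f\circ F_s)\,g=\int(f\circ F_s)\,\mathcal Rg,\qquad\mathcal Rg=\partial_sg+\nabla\cdot(gB_s\nabla U).$$

A *term of order $n$* is $s^id^j$ times a full contraction of $\nabla^{k_1}U,\dots,\nabla^{k_m}U$, with all $k_l\ge1$. Indices are paired through $I$ or $B_s$, and $n=j-i+\frac12\sum k_l$.

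To bound such a term $G$, expand the derivatives as conditional cumulants of $\xi$, using independent copies. The contraction becomes a product of bilinear forms in these copies and of traces. Each trace is $\mathcal O(d)$ and uses the identity part of at least one Hessian. By (12) and (13),
$$|G|\lesssim s^i(d+U)^{n+i},\qquad\|rG\|_{L^1}\lesssim D^n .$$
By the product rule, each of $\Delta$, $\partial_\tau$ and $\mathcal R$ maps $rG$ to $r$ times a combination of terms of order $n+1$. The coefficients are polynomials in $\alpha$ and $1/\tau$.

Let $\omega=\frac14|\nabla U|^2-\frac12\Delta U$, the classical first-order correction to the invariant density of the Euler scheme. Put $\rho_\tau=r_\tau(1+h\omega)$. One step sends $\rho_\tau$ to $e^{h\Delta}(F_h)_\#\rho_\tau$. Expand its difference from $\rho_{\tau-2\alpha h}$ in $h$ at fixed $\alpha$, and measure each part in $L^1$.

- The coefficient of $h$ is the left side of (14), of size $\mathcal O(\alpha^2D)$.
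- The coefficient of $h^2$ is $r$ times a polynomial in $\alpha$ with terms of order two. At $\alpha=0$ it equals $\frac12\nabla^2:(p\nabla^2U)+\nabla\cdot(p\nabla\omega)=0$. Its size is therefore $\mathcal O(\alpha D^2)$.
- The Taylor remainder is $\mathcal O(h^3D^3)$.

Markov kernels contract $L^1$, and $\|\rho_\tau-p_\tau\|_{L^1}\lesssim\alpha D$. Summing over the $N=1/(2\alpha h)$ steps bounds the error by a constant times
$$\alpha D+hD^2+h^2D^3/\alpha=3\alpha D\lesssim D^{3/2}N^{-1/2}. \qquad ∎$$
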